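# Gated Summaries and the Calibration of Flow Matching Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural posterior estimation has a basic safety property: if the density estimator is optimal, a poor summary of the data makes the posterior less informative but leaves it calibrated. Flow matching posterior estimation (FMPE) feeds the time and the noisy parameter into the summary network, so the summary changes during sampling. We show that the safety property then fails, even with unlimited simulations and at the global minimum of the loss, and we determine how badly it can fail. With gating on the parameter, the estimate can miss almost all posterior mass. With gating on time alone, the error is bounded without any smoothness assumption. For $n\geq3$ parameters in a unit box and $L=\log(1/\sigma_{\min})$, the worst-case forward KL divergence is asymptotically $\frac{n-2}{2}L\log L$. This is unboundedly worse than ignoring the data. Finally, summaries that accumulate information over time give an exactly Gaussian latent variable, and their KL divergence equals a weighted flow matching error.

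## 1 Introduction

Neural posterior estimation (NPE) usually compresses an observation $x$ to a summary $s(x)$ and fits a density for the parameters $\theta$ given that summary [3]. The compression need not be trusted. Whatever it discards, an optimal density estimator returns $p(\theta|s(x))$, a correct posterior based on less information [4].

Dax et al. [1] change this arrangement. Their FMPE network narrows from $x$ to a vector field, and gated linear units inject the time $t$ and the noisy parameter $\theta_t$ into its hidden layers. They find that early gating is more accurate than late gating, which would let most of the embedding be cached. Later architectures also let the parameters query the data [5].

In such a network a hidden layer is still a summary of $x$, but each step of the ODE solver uses a different one. Suppose the remaining layers make the best possible use of each summary. Is the result still a correct posterior based on less information?

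The answer depends on what the gate sees (Tab. 1).

**Table 1.** Guarantees for an arbitrary summary followed by an optimal network, for $\theta\in[0,1]^n$, $n\ge3$.

| Summary | Latent always standard normal | Worst-case mean KL divergence |
|---|---|---|
| Cached, $s(x)$ | Yes | at most $nL$ |
| Accumulating, $s(t,x)$ | Yes | at most $nL$ |
| Time-gated, $s(t,x)$ | No | $\sim\frac{n-2}{2}L\log L$ |
| Fully gated, $s(t,\theta_t,x)$ | No | $\infty$ |

We make three contributions.

- We find the worst case for time-gated summaries, with its leading constant for $n\geq3$ (Theorem 1). The upper bound is a mass coverage guarantee that needs neither derivative bounds nor a small loss. No such bound exists for fully gated summaries.
- We show that accumulating summaries restore calibration of the latent variable and satisfy an exact KL identity (Theorem 2).
- We show that training does not remove the problem. In two Gaussian models, the summaries that minimize the FMPE loss give overconfident or partly collapsed posteriors (Sec. 4).

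## 2 Preliminaries

**Flow matching.** Let $(\theta,x)$ be drawn from the prior and the simulator, with $\theta\in\mathbb R^n$, and let $\varepsilon\sim\mathcal N(0,I_n)$ be independent. We use the path of [1, 2],
$$\theta_t=t\theta+\sigma_t\varepsilon,\qquad \sigma_t=1-(1-\sigma_{\min})t,$$
and assume $L=\log(1/\sigma_{\min})\geq2$. The FMPE loss is $\mathbb E|v(t,\theta_t,x)-\theta+(1-\sigma_{\min})\varepsilon|^2$, where $t$ has any positive density on $(0,1)$.

The flow $\psi_x$ of $v$ from $t=0$ to $t=1$ maps $\mathcal N(0,I_n)$ to the estimate $q(\cdot|x)$. The unrestricted minimizer $u$ produces the posterior $\tilde p(\cdot|x)$ of $\tilde\theta=\theta+\sigma_{\min}\varepsilon$, which we take as the target.

**Summaries and heads.** We consider fields $v=H(t,\theta_t,s)$. The summary $s$ is *cached* if it is a function of $x$, *time-gated* if it is a function of $(t,x)$, and *fully gated* if it is a function of $(t,\theta_t,x)$. Summaries are arbitrary measurable maps between standard Borel spaces. The head $H$ is unrestricted and always minimizes the loss, so
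$$v=\frac{m-(1-\sigma_{\min})\theta_t}{\sigma_t},\qquad m=\mathbb E[\theta\,|\,t,\theta_t,s].\tag{1}$$

**Measures of error.** We use
$$\mathcal D=\mathbb E_x\,\mathrm{D_{KL}}\big(\tilde p(\cdot|x)\,\|\,q(\cdot|x)\big),\qquad \mathcal V=\mathbb E|z|^2,\quad z=\psi_x^{-1}(\tilde\theta).$$
The latent $z$ of the true parameter is a standard diagnostic [6]. If it is standard normal, then $\mathcal V=n$, and for every fixed set $B$ the credible region $\psi_x(B)$ has its nominal coverage on average over $x$.

A cached summary gives $q=\tilde p(\cdot|s)$. Hence $z$ is standard normal, and
$$\mathcal D=I(\tilde\theta;x|s)\le I(\tilde\theta;x).\tag{2}$$
The right side is the error made by returning the prior. For $\theta\in[0,1]^n$ it is at most $\frac n2\log(1+e^{2L}/4)\le nL$.

### Related work

Overconfidence has been observed in trained posterior estimators [7], and approximate guidance is known to bias posteriors [8, 9]. Trained conditional diffusion models also deviate from any single denoising process [10]. Our fields are exact conditional expectations at every time, so their errors come only from the changing condition. Time-dependent conditions have been used deliberately to increase sample diversity [11]. We know of no earlier analysis of their calibration under an optimal head.

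For stochastic samplers, a weighted score error bounds the KL divergence [12]. For ODEs it does not in general [13, 14], and the bounds of [1, Theorem 1] and [15] assume control of derivatives of the fields. Theorems 1 and 2 use the structure of (1) instead.

We use the I-MMSE formula [16]. The cached case of Theorem 2 is Verdú's mismatched estimation identity [17], and its calibration statement is analogous to the Rosenblatt transform [18]. Lemma 2 borrows Minty's idea of indexing a point and a slope by their sum [19].

## 3 Posterior estimation with gated summaries

### 3.1 Gating on the parameter

We first observe that full gating leaves no guarantee of mass coverage.

**Proposition 1.** *Let $\theta$ be uniform on $[0,1]^n$ and $x=\theta$. For every $\eta\in(0,1)$ and all sufficiently small $\sigma_{\min}$, there is a fully gated summary for which $\tilde\theta$ lies outside the support of $q(\cdot|x)$ with probability at least $1-\eta$. In particular, $\mathcal D=\infty$.*

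The proof is in Appendix A. It opens a hole in the distribution, as in [1, Lemma 1], but with a field that is optimal for its summary.

### 3.2 Gating on time

A time-gated field is, at each time, the exact field of some posterior. This limits the error, however often the summary changes. Let $\mathcal D_n(L)$ and $\mathcal V_n(L)$ be the suprema of $\mathcal D$ and $\mathcal V$ over all priors on $[0,1]^n$, all simulators and all time-gated summaries.

**Theorem 1.**

*(a) For fixed $n\geq3$, as $L\to\infty$, both $\mathcal D_n(L)$ and $\mathcal V_n(L)$ equal*
$$\frac{n-2}{2}\,L\log L+O_n(L\log\log L).$$

*(b) For $n=1$ both are of order $L$. For $n=2$ and large $L$, both lie between $cL$ and $CL\log\log L$, with $c>0$.*

*(c) For all $n$ and all $L\geq2$, both are at most $CnL\log L$, with $C$ an absolute constant.*

*The upper bounds are proved in Appendix B and the lower bounds in Appendix C.*

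Comparison with (2) shows that for $n\ge3$ the estimate can be worse than the prior by a factor of order $\log L$. This happens although, at every time, its loss is at most that of the field that ignores the data. In the examples for $\mathcal V_n$ we have $|z|\to\infty$ in probability, in every dimension. The coverage of $\psi_x(B)$ therefore tends to zero for every fixed ball $B$.

The mechanism is repeated use of the same error. Each summary displaces the estimate in a direction that the head cannot infer from that summary alone. These displacements can be correlated across noise levels, and the ODE adds them up. In the extremal example, the posterior given a summary lies on the apex and the rim of a cone. The number $n-2$ is the dimension of the rim.

### 3.3 Accumulating summaries

We call a time-gated summary *accumulating* if $s(t,x)$ is a function of $s(t',x)$ whenever $t\le t'$. An example is a fixed embedding whose coordinates are revealed one after another.

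**Theorem 2.** *Let $\theta$ be bounded and the summary accumulating. Then $z\sim\mathcal N(0,I_n)$, and*
$$\mathcal D=\int_0^1\frac{t}{\sigma_t}\,\mathbb E\,|v(t,\theta_t,x)-u(t,\theta_t,x)|^2\,dt\;\le\; I(\tilde\theta;x).\tag{3}$$

*The proof is in Appendix D.*

The integral is the quantity that bounds the KL divergence of the stochastic sampler in [12]. Here it is the exact divergence of the deterministic sampler. Calibration holds on average over $x$. For $n=1$ it means that the P–P plot is diagonal. For $n>1$ it concerns the regions $\psi_x(B)$, and we make no claim about individual marginals.

## 4 Summaries that minimize the loss

The worst-case summaries above are constructed. We now minimize the loss over both the head and the summary, subject to a bottleneck. Proofs are in Appendix E.

### 4.1 One gated linear feature

Let $(\theta,x)$ be jointly Gaussian, with
$$\theta\sim\mathcal N(0,\operatorname{diag}(\Sigma_1,\Sigma_2)),\qquad x\sim\mathcal N(0,I_2),\qquad \operatorname{Cov}(\theta^{(i)},x)=\delta g_i .$$
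Assume that $\Sigma_1>\Sigma_2>0$ and that $g_1,g_2\in\mathbb R^2$ are neither parallel nor orthogonal.

**Proposition 2.** *Minimize the loss over summaries $\langle e(t,\theta_t),x\rangle$ with $|e|=1$. For all sufficiently small $\delta>0$, every central credible interval for $\tilde\theta^{(2)}$ has average coverage strictly below its nominal level.*

As the noise decreases, the optimal feature turns toward the parameter with the narrower prior. The estimate of that parameter becomes overconfident.

### 4.2 One gated bit

Let $\theta\sim\mathcal N(0,1)$ and $x|\theta\sim\mathcal N(\theta,\tau^2)$. The optimal field below is discontinuous. We use its Filippov flow [20], which is unique in the sampling direction.

**Proposition 3.** *Minimize the loss over fully gated summaries with two values. If $\tau$ and $\sigma_{\min}$ are sufficiently small, then for every $|x|\le1$ the estimate $q(\cdot|x)$ has an atom of mass greater than $0.46$.*

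With any cached bit, the estimate has a smooth density and is calibrated.

### 4.3 Discussion

Neither effect is removed by more simulations or a larger head. Changing the time prior does not help either, because the minimization separates over $t$.

The simulators in the lower bounds of Theorem 1 determine $\theta$, but this is inessential. Adding an unobserved $\mathcal N(0,\tau^2I_n)$ term to $\theta$ gives Gaussian posteriors of width $\tau$. After reindexing time, the flow is the same with $\sigma_{\min}$ replaced by $(\sigma_{\min}^2+\tau^2)^{1/2}$. In these examples, $L$ thus measures the logarithmic ratio of prior width to posterior width.

## 5 Conclusions

Gating turns information loss into a possible source of miscalibration. The error can be infinite when the gate sees the parameter, while Theorem 1 limits it when the gate sees only time. Accumulating summaries keep the latent calibration of cached summaries and are never worse than the prior.

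Our bounds leave a factor $\log\log L$ open for $n=2$. We also have not determined the worst case among loss-minimizing summaries, or measured the effect in trained networks.

## A The flow in noise coordinates

Put $r=\sigma_t/t$, $y=\theta_t/t$ and $l=\log(r/\sigma_{\min})\in[0,\infty)$. During training, $y=\theta+r\varepsilon$. A dot denotes $d/dl$. Since $dr/dt=-t^{-2}$, the flow of (1) is
$$\dot y=y-m.$$
In terms of $\xi=(y-\theta)/r$, it is
$$\dot\xi=(\theta-m)/r.\tag{4}$$
Sampling runs from $l=\infty$, where $\xi$ equals the base sample, to $l=0$.

**Proof of Proposition 1.** Choose $0<\delta<M$ with $\mathbb P(\delta<|\varepsilon|<M)\ge1-\eta/2$, and let $r_0=M\sigma_{\min}/\delta$. The summary returns a blank symbol if $r\le r_0$ and $\delta<|\xi|<M$. Otherwise it returns $\theta$.

Suppose $\theta$ is farther than $2Mr_0$ from the boundary of the cube. This has probability at least $1-\eta/2$ for small $\sigma_{\min}$. Where the summary returns $\theta$, we have $m=\theta$ and $\xi$ is constant. Where it is blank, the conditional law in (1) is symmetric about $y$, so $m=y$ and $y$ is constant.

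During sampling, a point in the shell $\delta<|\xi|<M$ therefore moves outward like $1/r$ once $r\le r_0$. It reaches $|\xi|=M$ before $r=\sigma_{\min}$ and stays there. Thus $q(\cdot|x)$ gives no mass to the open shell, which contains $\tilde\theta$ whenever $\delta<|\varepsilon|<M$. ∎

In the rest of this appendix and in Appendices B–D, $\theta$ is bounded and $s$ is time-gated. Let $\mu$ be the law of $\theta$ given the current summary. Then $m$ is the mean of $\mu$ reweighted by $\exp(-|y-\theta'|^2/2r^2)$. As a function of $\theta_t$ it is smooth, with derivative bounded uniformly in $t$. Hence $\psi_x$ is a diffeomorphism.

We follow the trajectory through $\tilde\theta$, so that $\xi_0=\varepsilon$ and $\xi_\infty=z$. At level $l$, draw $\theta'$ from the reweighted law and set
$$w=(\theta-\theta')/r,\qquad U=\langle\xi,w\rangle+|w|^2/2.$$
The law of $\theta'$ is proportional to $e^{-U}\mu(d\theta')$. Write $\mathbb E'$ and $\operatorname{Cov}'$ for moments over $\theta'$ alone. Then
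$$\dot\xi=\mathbb E'w,\qquad \nabla_\xi\,\mathbb E'w=-\operatorname{Cov}'(w).\tag{5}$$
In particular, the distance between two solutions does not increase with $l$.

By change of variables,
$$-\log q(\tilde\theta|x)=\frac n2\log(2\pi\sigma_{\min}^2)+\frac{|z|^2}2+\int_0^\infty\operatorname{tr}\operatorname{Cov}'(w)\,dl .$$
The conditional entropy of $\tilde\theta$ given $x$ is $\frac n2\log(2\pi e\sigma_{\min}^2)+I(\theta;\tilde\theta|x)$. Therefore
$$\mathcal D=\frac{\mathcal V-n}2+\int_0^\infty\mathbb E\operatorname{tr}\operatorname{Cov}'(w)\,dl-I(\theta;\tilde\theta|x).\tag{6}$$

## B Upper bounds in Theorem 1

Let $a(l)=\mathbb E|\xi|^2$ and $b(l)=\mathbb E|w|^2$. By (5),
$$\dot a+b=2\,\mathbb EU,\qquad a(0)=n.\tag{7}$$
For $l\ge L$ we have $|w|\le\sqrt n\,e^{L-l}$. Together with (6), this gives
$$\mathcal V\le\big(\sqrt{a(L)}+\sqrt n\big)^2,\qquad \mathcal D\le a(L)+\int_0^Lb\,dl+n.\tag{8}$$

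It remains to bound $\mathbb EU$. The difficulty is that $\xi$ depends on summaries at other levels, so it can be correlated with $\theta$ in an uncontrolled way.

We condition on the current summary and rescale to $r=1$. This gives the setting of the next two lemmas. The pair $(\theta,\xi)$ has an arbitrary law $P$, the marginal $\mu$ of $\theta$ has compact support, and $a=\mathbb E|\xi|^2<\infty$. Given the pair,
$$\theta'\sim F^{-1}e^{-U}\mu(d\theta'),\qquad F(\theta,\xi)=\int e^{\langle\xi,\hat\theta-\theta\rangle-|\hat\theta-\theta|^2/2}\mu(d\hat\theta).$$
As before, $w=\theta-\theta'$ and $b=\mathbb E|w|^2$.

**Lemma 1.** *For every $k>1$,*
$$\mathbb EU\le\frac n2\log\Big(1+\frac{kb}n\Big)+\frac{kn+a}{2(k-1)}.$$

*Proof.* The relative entropy of the law of $(\theta,\xi,\theta')$ with respect to $P\otimes\mu$ is $-\mathbb EU-\mathbb E\log F$. It is at least $I(\theta;\theta')$, so
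$$\mathbb EU\le-\mathbb E\log F-I(\theta;\theta').$$
Let $Z$ be an independent standard normal vector and $Y=\sqrt k\,\theta+Z$. Completing the square gives, for every $w$,
$$-\langle\xi,w\rangle-\frac{|w|^2}2\ge-\sqrt k\langle Z,w\rangle-\frac{k|w|^2}2-\frac{|\sqrt kZ-\xi|^2}{2(k-1)}.$$
The first two terms on the right equal $\log[p(Y|\theta')/p(Y|\theta)]$. Exponentiating, integrating over $\mu(d\theta')$ and taking expected logarithms yields
$$-\mathbb E\log F\le I(\theta;Y)+\frac{kn+a}{2(k-1)}.$$
Finally, $I(\theta;Y)\le I(\theta;\theta')+I(\theta;Y|\theta')$. The Gaussian capacity bound limits the last term to $\frac n2\log(1+kb/n)$. ∎

**Proof of Theorem 1(c).** By concavity, Lemma 1 remains true after averaging over the summary. Take $k=2+a/n$ in (7), and use $\log(1+k\beta)\le\log k+1+\beta/2$ for $\beta\ge0$. This gives
$$\dot a+b/2\le n\big(3+\log(2+a/n)\big).$$
Thus $A=\max_{l\le L}a(l)/n$ satisfies $A\le1+L(3+\log(2+A))$, so $A\le CL\log L$. The same differential inequality gives $\int_0^Lb\,dl\le CnL\log L$. Now apply (8). ∎

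The sharp constant needs a finer estimate. From now on $c,C>0$ depend only on $n$, and $\kappa=(n-2)/2$.

**Lemma 2.** *Let $\omega=\mathbb E\max(U,0)$. For $n\ge2$,*
$$\omega\le\frac\kappa2\log(1+a)+C\big[1+\log(1+\omega+b)+\log\log(e+a)\big].$$
*For $n=1$, $\omega\le C[1+\log(1+\omega+b)]$.*

*Proof.* Let $n\ge2$. For fixed $\theta'$, we divide the pairs $(\theta,\xi)$ into classes on which $\int dP/F$ is bounded, and then count the classes.

*Step 1: the classes.* Let $T=\langle\xi,w\rangle$, and let $Q$ be the half-open unit lattice cube containing $\theta$. Let $R$ be the smallest of $2,4,8,\dots$ that is at least $|\xi|$. Define
$$K=\lceil\max(1,|w|,|T|)\rceil,\qquad J=\big\lfloor\log\max(1,\mu(Q)/F)\big\rfloor,\qquad \alpha=\max_i|w_i|.$$
Two pairs belong to the same class if the following records agree.

1. Record $Q,R,K,J$, and whether $\alpha\le1/R$.
2. If $\alpha>1/R$, record the first $i$ with $|w_i|=\alpha$, the sign of $w_i$, and $\lfloor K\log\alpha\rfloor$. Also record whether $\beta=\max_{j\ne i}|\xi_j|$ vanishes.
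3. If moreover $\beta>0$, record the first $j\ne i$ with $|\xi_j|=\beta$, the sign of $\xi_j$, and the $n-2$ integers
$$\big\lfloor\sqrt{RK}\,(w_k/\alpha+\xi_k/\beta)\big\rfloor,\qquad k\ne i,j.$$

For given $(R,K,J)$ there are at most $CK^n$ cubes, $CK\log(RK)$ records of the second kind, and $C(RK)^\kappa$ of the third. The number of classes with these values is therefore at most
$$CK^{2n+2}R^\kappa\log R.\tag{9}$$

*Step 2: comparison within a class.* We claim that two pairs $(\theta,\xi)$ and $(\hat\theta,\hat\xi)$ in one class satisfy
$$\max\big\{\langle\xi,\hat\theta-\theta\rangle,\ \langle\hat\xi,\theta-\hat\theta\rangle\big\}\ge-C.\tag{10}$$
Note that $\hat\theta-\theta=\hat w-w$. If $\alpha\le1/R$, both terms are at least $-2\sqrt n$.

Suppose $\alpha>1/R$ and $\beta>0$. Put $X=\xi/\beta-\hat\xi/\hat\beta$ and $Y=w/\alpha-\hat w/\hat\alpha$. Then $Y_i=X_j=0$, and every other coordinate satisfies
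$$X_kY_k\le(X_k+Y_k)^2/4\le1/(4RK).$$
Hence $\langle\xi/\beta,Y\rangle+\langle\hat\xi/\hat\beta,-Y\rangle\le n/(4RK)$. After exchanging the pairs if necessary, the first term is at most $n/(8RK)$. Multiplying by $\beta\hat\alpha\le RK$ gives
$$\langle\xi,\hat w\rangle\ge(\hat\alpha/\alpha)T-n/8.$$
This also holds if $\beta=0$, since then $\langle\xi,\hat w\rangle=(\hat\alpha/\alpha)T$. Finally, $|\hat\alpha/\alpha-1|\le2/K$ and $|T|\le K$, which proves (10).

*Step 3: the integral over a class.* Let $\mathcal A$ be a class with $P(\mathcal A)>0$. Write $F$ as an integral over $P(d\hat\theta,d\hat\xi)$ and restrict that integral to $\mathcal A$. On $\mathcal A\times\mathcal A$ we have $|\hat\theta-\theta|^2\le n$. Symmetrizing and applying (10) gives
$$\int_{\mathcal A}F\,dP\ge cP(\mathcal A)^2.$$
If $J\ge1$, then $F$ varies by at most a factor $e$ on $\mathcal A$, so $F\ge cP(\mathcal A)/e$ throughout $\mathcal A$. If $J=0$, then $F\ge\mu(Q)/e\ge P(\mathcal A)/e$. In both cases,
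$$\int_{\mathcal A}\frac{dP}F\le C.\tag{11}$$

*Step 4: summation.* Put $N=K^{2n+4}R^\kappa(\log_2R)^3(1+J)^2$. By (9) and (11),
$$\mathbb E\frac{e^U}N=\int\mu(d\theta')\int\frac{dP}{FN}\le C\sum_{R,K,J}\frac1{K^2(\log_2R)^2(1+J)^2}\le C.$$
Jensen's inequality, applied to $\mathbf 1_{U>0}(U-\log N)$, gives
$$\omega\le C+\mathbb E[\mathbf 1_{U>0}\log N].\tag{12}$$
On $\{U>0\}$ we have $K\le2+U+|w|^2$. We also have $\mathbb E\log R\le C+\frac12\log(1+a)$.

To bound $J$, let $Q_\rho$ be the lattice cube of side $1/\rho$ containing $\theta$, for $\rho=2,4,\dots$. Then $F\ge c\mu(Q_R)$. For each fixed $\rho$, summing over cubes gives $\mathbb E[\mu(Q)/\mu(Q_\rho)]\le\rho^n$. Hence
$$\mathbb E[e^JR^{-n-1}]\le C\sum_\rho\rho^{-1}\le C,$$
and so $\mathbb EJ\le C+(n+1)\mathbb E\log R$. Inserting these estimates in (12) and using Jensen's inequality proves the lemma for $n\ge2$.

*Step 5: dimension one.* Record only $Q,K,J$ and whether $\xi\ge0$. One term in (10) is then nonnegative, so (11) holds. There are at most $CK$ classes for given $(K,J)$, so (12) holds with $N=K^3(1+J)^2$. Moreover,
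$$F\ge c\min\{\mu(Q\cap[\theta,\infty)),\ \mu(Q\cap(-\infty,\theta])\}.$$
Each of these masses is at most $\delta\mu(Q)$ with probability at most $\delta$. Hence $\mathbb EJ\le C$, and the claim follows. ∎

**Proof of the upper bounds in Theorem 1(a,b).** Lemma 2 also survives averaging over the summary, by concavity. Set
$$S=n+2\int_0^L\omega\,dl,\qquad \bar S=S/L.$$
By (7), $a(l)+\int_0^lb\le S$ for all $l\le L$. For $n\ge2$, integrating Lemma 2 and applying Jensen's inequality in $l$ gives
$$\bar S\le\kappa\log(1+L\bar S)+C\big[1+\log(1+2\bar S)+\log\log(e+L\bar S)\big].$$
For large $L$, this implies
$$\bar S\le\kappa\log L+C\log\log L+C\log(1+\bar S).$$
It follows first that $\bar S=O(\log L)$, and then that $\bar S\le\kappa\log L+O(\log\log L)$.

For $n=1$ we get $\bar S\le C[1+\log(1+2\bar S)]$, so $\bar S\le C$. In both cases (8) completes the proof. ∎

## C Lower bounds in Theorem 1

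Let $L$ be large, $\eta=1/\log L$ and $L_1=L-(\log L)^3$. Take three independent variables: $\theta$ uniform on $[0,1]^n$, a uniformly random orthogonal matrix $O$, and $B\in\{0,1\}$ with $\mathbb P(B=0)=\eta$. The observation is $x=(\theta,O,B)$, so the last term of (6) vanishes.

On an initial interval of levels, contained in $\{r\le L^{-3}\}$, the summary has the form
$$s=(\theta-rW_l,\ A_l).$$
Here $W_l$ and $A_l$ are functions of $(O,B)$, with $|W_l|\le4L$. At all higher levels the summary is $\theta$, so $\xi$ no longer changes.

Let $G$ be the event that $\theta$ is farther than $8L^{-2}$ from the boundary. Then $\mathbb P(G)\ge1-C/L^2$. On $G$, the prior density is constant over all values consistent with the summary. Bayes' rule therefore gives $w=W_l-W'$, where $W'$ has the law of $W_l$ given $A_l$, reweighted by $e^{-U}$.

### C.1 Two points

Let $d$ be the first column of $O$ and $h=L^{-1/2}$. For $l\le L_1$, use $W_l=hd$ and $A_l=\{d,-d\}$. Then $w\in\{0,2hd\}$, and on $G$ the coordinate $\rho=\langle\xi,d\rangle$ satisfies
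$$\dot\rho=\frac{2h}{1+e^{2h(\rho+h)}}.$$
This is positive, and it is at least $cL^{-1/2}$ while $\rho\le\sqrt L$. Since $\rho(0)$ is standard normal, $|z|\ge c\sqrt L$ with probability tending to one. Thus $\mathcal V\ge cL$, and $\mathcal D\ge cL$ by (6). This completes Theorem 1(b).

### C.2 The cone

Let $n\ge3$, and put
$$M_0=\sqrt{L/\log L},\qquad \tau=\kappa\log M_0-2\log\log L.$$
For large $L$ we have $0<\tau<M_0$. For $l\le L_1$ use
$$W_l=B(e_l+f_l),\qquad A_l=e_l.$$
Here $(e_l,f_l)$ is the image under $O$ of a deterministic orthonormal pair, which we choose below.

Given $A_l=e$, the vector $W_l$ is the apex $0$ with probability $\eta$. Otherwise it is a rim point $e+f'$, with $f'$ uniform on the unit sphere of $e^\perp$.

Suppose that $B=1$ and
$$\xi=(\tau-M)e+Mf,\qquad M\ge M_0.\tag{13}$$
At the apex, $\langle\xi,w\rangle=\tau$ and $U=\tau+1$. Its unnormalized weight is
$$\eta\exp(-\tau-1)=\exp(-1)\,M_0^{-\kappa}\log L.$$
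On the rim, $\langle\xi,w\rangle=M|f-f'|^2/2\ge0$ and $U=(M+1)|f-f'|^2/2$. The rim is a sphere of dimension $n-2$, so its total weight is at most $CM^{-\kappa}$. The apex thus has probability at least $1-C/\log L$, and
$$\langle\xi,\mathbb E'w\rangle\ge\tau-C.\tag{14}$$
By symmetry, $\mathbb E'w$ lies in the plane of $e$ and $f$. Its length is at most $2$.

We now choose the frames. Fix an oriented plane. Every $\zeta$ in it with $|\zeta|^2\ge M_0^2+(M_0-\tau)^2$ has a unique representation (13) with $(e,f)$ orthonormal and positively oriented. This representation is smooth in $\zeta$.

Let $\zeta_l$ solve $\dot\zeta=\mathbb E'w$, evaluated in that frame, starting from a point with $M=M_0$. By (14) its length increases, so it stays in the domain, and
$$|\zeta_{L_1}|^2\ge2(\tau-C)L_1\ge\kappa L\log L-CL\log\log L.$$
Take $(e_l,f_l)$ to be the frame of $\zeta_l$, transformed by $O$.

On $G\cap\{B=1\}$, both $\xi_l$ and $O\zeta_l$ solve (5). Their distance is therefore at most its initial value, which is at most $|\varepsilon|+2M_0$. Define
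$$E=G\cap\{B=1\}\cap\{|\varepsilon|\le M_0\},\qquad d=\frac{O\zeta_{L_1}}{|\zeta_{L_1}|},\qquad \rho_1=\langle\xi_{L_1},d\rangle.$$
Then $\mathbb P(E)\ge1-C/\log L$. On $E$ we have $\rho_1\ge|\zeta_{L_1}|-3M_0$ and $\rho_1\le M_0+2L$. Hence
$$0<\rho_1\le3L,\qquad \rho_1^2\ge\kappa L\log L-CL\log\log L.\tag{15}$$
Ending the construction here gives $z=\xi_{L_1}$, which proves the lower bound for $\mathcal V_n$.

### C.3 From latent distance to KL divergence

Through (6), the cone alone gives half of the claimed bound on $\mathcal D_n$. We recover the factor two by continuing the construction.

For $l>L_1$, let $h=4Le^{-2\eta(l-L_1)}$, and use $W_l=-hd$ and $A_l=\{d,-d\}$ until $h=\sqrt L$. This takes time $O((\log L)^2)$, so $r\le L^{-3}$ throughout.

Since $d$ is uniform on the sphere, $w$ takes the values $0$ and $-2hd$ with equal weight before reweighting. Put $\rho=\langle\xi,d\rangle$ and $g=2h(h-\rho)$. After reweighting, the second value has probability $p=1/(1+e^g)$. On $E$,
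$$\dot\rho=-2hp,\qquad \operatorname{tr}\operatorname{Cov}'(w)=4h^2p(1-p),\qquad \dot g=-2\eta g+4h^2(p-\eta).$$

Initially $g\ge8L^2$, so $p<2\eta$. Whenever $p=2\eta$, we have $g\le\log\log L$ and hence $\dot g=2\eta(2h^2-g)>0$. Thus $p\le2\eta<1/2$ throughout, and in particular $\rho<h$. Using $\dot\rho<0$ and the final value $h=\sqrt L$, we obtain
$$\int\operatorname{tr}\operatorname{Cov}'(w)\,dl=\int2h(1-p)(-\dot\rho)\,dl\ge(1-2\eta)\int2\max(\rho,0)(-\dot\rho)\,dl\ge(1-2\eta)(\rho_1^2-L).$$
By (6) and (15), $\mathcal D\ge\kappa L\log L-CL\log\log L$. This completes Theorem 1. ∎

## D Proof of Theorem 2

Let $\mathcal G_r$ be the $\sigma$-algebra generated by the summary at noise level $r$. It decreases with $r$. Let $y_r$ be the trajectory through $\tilde\theta$. We claim that
$$\operatorname{Law}(y_r\,|\,\mathcal G_r)=\operatorname{Law}(\theta+r\varepsilon\,|\,\mathcal G_r).\tag{16}$$

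First suppose that $\mathcal G_r$ is constant on the intervals $[r_j,r_{j+1})$ of a grid with $r_0=\sigma_{\min}$. The claim holds at $r_0$. On the $j$-th interval, the field is the exact field of the posterior given $\mathcal G_{r_j}$, so it preserves equality of the laws given $\mathcal G_{r_j}$. At $r_{j+1}$ we condition on the smaller $\sigma$-algebra $\mathcal G_{r_{j+1}}$, which also preserves equality. Induction gives (16).

In general, replace $\mathcal G_r$ by $\mathcal G_{r(k)}\supseteq\mathcal G_r$, where $r(k)$ is $r$ rounded down to the grid $\sigma_{\min}+2^{-k}\mathbb N_0$. The resulting trajectories satisfy (16).

For continuous $f$, the function $r\mapsto\mathbb E\big[\mathbb E[f(\theta)|\mathcal G_r]^2\big]$ is monotone. At its continuity points, the reverse martingale $\mathbb E[f(\theta)|\mathcal G_{r(k)}]$ converges almost surely to $\mathbb E[f(\theta)|\mathcal G_r]$. Taking a countable dense set of functions $f$ on the support of $\theta$, we find that the posteriors converge weakly for almost every $(r,x)$. The fields then converge pointwise and are uniformly Lipschitz. By Grönwall's inequality the trajectories converge almost surely, and (16) follows.

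Since $z=\lim_{r\to\infty}y_r/r$, equation (16) shows that $z$ is standard normal.

Write $\operatorname{mmse}_r(\mathcal G)$ for the minimum mean squared error of $\theta$ given $\theta+r\varepsilon$ and $\mathcal G$. By (16),
$$\mathbb E\operatorname{tr}\operatorname{Cov}'(w)=\operatorname{mmse}_r(\mathcal G_r)/r^2.$$
The I-MMSE formula [16] states that $I(\theta;\tilde\theta|x)=\int_{\sigma_{\min}}^\infty\operatorname{mmse}_r(x)\,r^{-3}dr$. Thus (6) becomes
$$\mathcal D=\int_{\sigma_{\min}}^\infty\big[\operatorname{mmse}_r(\mathcal G_r)-\operatorname{mmse}_r(x)\big]\frac{dr}{r^3}.$$
By orthogonality and (1), the bracket is $\sigma_t^2\,\mathbb E|v-u|^2$. Substituting $r=\sigma_t/t$ gives the identity in (3).

Dropping the conditioning on $\mathcal G_r$ can only increase the bracket. The integral then becomes $I(\theta;\tilde\theta)-I(\theta;\tilde\theta|x)=I(\tilde\theta;x)$. ∎

## E Gaussian models

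### E.1 Proof of Proposition 2

*The optimal feature.* Put $A=\operatorname{diag}(\Sigma_1+r^2,\Sigma_2+r^2)$ and $k=\delta(\langle g_1,e\rangle,\langle g_2,e\rangle)^\top$. Given $y$, the mean squared error for $\theta$ using $s=\langle e,x\rangle$ is
$$2r^2-r^4\operatorname{tr}(A-kk^\top)^{-1}.$$
This does not depend on $y$. By the Sherman–Morrison formula, the optimal $e=e_r$ maximizes $k^\top A^{-2}k/(1-k^\top A^{-1}k)$.

After multiplication by $(1+r^2)^2/\delta^2$, this objective converges as $\delta\to0$, uniformly for $r\in[\sigma_{\min},\infty]$, to
$$\sum_{i=1}^2c_i(r)\,\frac{\langle g_i,e\rangle^2}{|g_i|^2},\qquad c_i(r)=\frac{|g_i|^2(1+r^2)^2}{(\Sigma_i+r^2)^2}.$$
Changing the sign of $\theta^{(1)}$ if necessary, let $\chi\in(0,\pi/2)$ be the angle from $g_2$ to $g_1$. The limiting maximizer is unique up to sign, and its angle from $g_2$ is
$$\alpha_r=\tfrac12\arg\big(c_2+c_1\exp(2\mathrm i\chi)\big)\in(0,\chi).$$
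This angle strictly increases with $r$, because $c_1/c_2$ does. The top eigenvalue is simple on the compact range of $r$. For small $\delta$, the exact maximizer is therefore also unique up to sign, and it converges uniformly to the limiting one. In particular, the optimal summary is equivalent to a time-gated one.

*The estimate.* The flow is $dy/dr=r(A-kk^\top)^{-1}(y-ks)$. For $\bar y=A^{-1/2}y$ it becomes
$$\frac{d\bar y}{dr}=\big(rA^{-3/2}kk^\top A^{-1/2}+O(\delta^4)\big)\bar y-\big(rA^{-3/2}k+O(\delta^3)\big)s,$$
with error terms integrable in $r$. At $r=\infty$, $\bar y$ is the base sample. Put
$$\bar\Sigma=\Sigma_2+\sigma_{\min}^2,\qquad \mu_r=\delta\langle g_2,e_r\rangle\langle e_r,x\rangle,\qquad \nu(dr)=\frac{\sqrt{\bar\Sigma}\,r\,dr}{(\Sigma_2+r^2)^{3/2}}.$$
Then $\nu$ is a probability measure on $[\sigma_{\min},\infty)$. The minimum of two independent draws from $\nu$ has density $2\bar\Sigma r/(\Sigma_2+r^2)^2$.

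Integrating the ODE shows that the second marginal of $q$ is Gaussian. Its mean is linear in $x$ and equals $\int\mu_r\,d\nu+O(\delta^3|x|)$. Its variance is
$$\bar\Sigma-\iint\mathbb E\mu_{\min(r,r')}^2\,d\nu\,d\nu+O(\delta^4).$$
Since $\mathbb E[\theta^{(2)}\mu_r]=\mathbb E\mu_r^2$, the mean squared error of this mean as an estimate of $\tilde\theta^{(2)}$ is
$$\bar\Sigma-2\int\mathbb E\mu_r^2\,d\nu+\iint\mathbb E[\mu_r\mu_{r'}]\,d\nu\,d\nu+O(\delta^4).$$
The mean squared error minus the variance is $2\iint_{r<r'}\mathbb E[\mu_r\mu_{r'}-\mu_{r'}^2]\,d\nu\,d\nu+O(\delta^4)$. This equals
$$2\delta^2|g_2|^2\iint_{r<r'}\cos\alpha_{r'}\,\sin\alpha_r\,\sin(\alpha_{r'}-\alpha_r)\,d\nu\,d\nu+o(\delta^2),$$
which is positive for small $\delta$. The estimation error is a centered Gaussian with larger variance than $q$ reports, so every central interval undercovers. ∎

### E.2 Proof of Proposition 3

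Write $r=\tan\varphi$, $\lambda^2=\tau^2+\sin^2\varphi$ and $\gamma=\sqrt{2/\pi}$. Given $y$, the variable $x-y\cos^2\varphi$ has law $\mathcal N(0,\lambda^2)$, and
$$\mathbb E[\theta|y,x]=y\cos^2\varphi+\frac{\sin^2\varphi}{\lambda^2}(x-y\cos^2\varphi).$$
The optimal bit is thus the optimal two-level quantizer of a centered Gaussian. This quantizer is unique and is given by the sign [21]. Hence
$$m=y\cos^2\varphi+\gamma\,\frac{\sin^2\varphi}\lambda\operatorname{sign}(x-y\cos^2\varphi).$$
For $\bar y=y\cos\varphi$, the flow is
$$\frac{d\bar y}{d\varphi}=\gamma\,\frac{\sin\varphi}\lambda\operatorname{sign}\Big(\bar y-\frac x{\cos\varphi}\Big).$$
Sampling runs from a standard normal value at $\varphi=\pi/2$ down to $\varphi_0=\arctan\sigma_{\min}$. In that direction the velocity is nonincreasing in $\bar y$, so solutions are unique and preserve order.

By symmetry, assume $0\le x\le1$. Put
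$$x_0=\frac{x}{\cos\varphi_0},\qquad \Gamma(\varphi)=\gamma\int_{\varphi_0}^\varphi\frac{\sin\phi}{\lambda(\phi)}\,d\phi.$$
As $\tau,\sigma_{\min}\to0$, we have $\Gamma(\varphi)\to\gamma\varphi$.

The curve $x_0-\Gamma(\varphi)$ stays below the threshold $x/\cos\varphi$, so it is a solution. The curve $x_0+\Gamma(\varphi)$ stays above the threshold on $(\varphi_0,0.9]$, so it is a solution there. To see this, note that its excess over the threshold vanishes at $\varphi_0$ and has derivative $\sin\varphi\,(\gamma/\lambda-x/\cos^2\varphi)$. This derivative can change sign only from positive to negative. For small $\tau$ and $\sigma_{\min}$, the excess is positive at $0.9$, because
$$0.9\gamma>0.71>1/\cos(0.9)-1.$$

Both solutions end at $x_0$. The speed of any solution is at most $d\Gamma/d\varphi$, so every base sample in
$$\big[\,x_0-\Gamma(\pi/2),\ \ x_0+2\Gamma(0.9)-\Gamma(\pi/2)\,\big]$$
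lies between the two solutions at $\varphi=0.9$. It therefore also ends at $x_0$.

For small $\tau$ and $\sigma_{\min}$, this interval contains $[x-1.25,\,x+0.18]$. The Gaussian mass of the latter is log-concave in $x$ and exceeds $0.46$ at $x=0$ and at $x=1$. It therefore exceeds $0.46$ on all of $[0,1]$. ∎
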